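\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}

\def\R{\mathbb{R}}
\def\Sp{\mathbb{S}}
\def\Ex{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\LL{\mathcal{L}}
\def\EE{\mathcal{E}}
\def\TT{\mathcal{T}}
\def\eps{\epsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{On High-Dimensional Distributions Whose Projections Have a Common Shape}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a random $d$-dimensional projection of a distribution $P$ on $\R^q$, where $d\ge2$ is fixed while $P$ and $q$ vary along a sequence. It is known exactly when the projected distribution converges to a fixed limit as $q\to\infty$. We treat the affine invariant form of this problem, in which every projection may be standardized by an arbitrary affine map of its own. Suppose that $P$ is not asymptotically concentrated near an affine subspace of dimension $d$. Then most projections approach one nondegenerate shape if, and only if, $P$ is asymptotically elliptical with a fixed generator, as measured by a distance involving only pairs of points. No moments are assumed. The statement fails for $d=1$, and it fails without the condition on subspaces. Its core is the analogue for measures of Banach's isometric subspace problem: a distribution spanning more than $d\ge2$ dimensions is elliptical if almost all of its $d$-dimensional projections are affinely equivalent. On tight, uniformly non-flat classes of distributions this characterization is stable, uniformly in $q$.
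\end{abstract}

\section{Introduction}

Projection pursuit judges a view of a data set by its shape. Location, scale and correlation are removed before the view is assessed, and the projection indices favoured by Huber (1985) are affine invariant. Random views are therefore uninformative when most of them agree up to affine maps. This paper determines when that happens.

Without the affine maps the answer is known. Let $X,\tilde X$ be independent with distribution $P$ on $\R^q$, and let $q\to\infty$. Diaconis and Freedman (1984) found that most projections of fixed dimension are close to a single Gaussian scale mixture if
\begin{equation}
\label{DF}
\LL(\|X\|^2/q)\to_w R \quad\text{and}\quad X^\top\tilde X/q\to_p0
\end{equation}
for some distribution $R$. D\"umbgen and Zerial (2011) proved that (\ref{DF}) is necessary for convergence to any fixed limit. Quantitative versions were given by Dasgupta, Hsu and Verma (2006), Meckes (2011) and Reeves (2016). Wee and Tatikonda (2023) allow a nonzero constant limit of $X^\top\tilde X/q$, which produces random shifts. Klartag (2010) showed that an absolutely continuous $P$ has nearly spherical projections after a suitable linear transformation of the whole space $\R^q$. These results do not say what a common shape of the projections of $P$ itself implies. Condition (\ref{DF}) is certainly not the answer, since all nondegenerate projections of an arbitrary Gaussian distribution have the same shape.

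Section~\ref{sec:main} gives the answer for projections of dimension $d\ge2$. Unless $P$ collapses onto $d$ dimensions, most projections have a common shape precisely when $P$ is asymptotically elliptical. Moreover, whenever some standardization produces a nondegenerate limit, a single location vector and a single scatter matrix on $\R^q$ standardize most projections simultaneously.

Unknown affine maps make the problem nontrivial even for a single distribution in fixed dimension, and Section~\ref{sec:rigid} is devoted to this case. For $d=1$ it is essentially the problem of Eaton (1981), which has many non-elliptical solutions, among them the symmetric stable laws; see Koldobsky (2009). For $d\ge2$ we show that all solutions are elliptical. This is a counterpart for measures of Banach's question whether a normed space with mutually isometric $d$-dimensional subspaces is Euclidean. That question was answered by Auerbach, Mazur and Ulam (1935) for $d=2$, by Gromov (1967) for even $d$ and for codimension at least two, and in further cases by Bor et al.\ (2021) and Ivanov, Mamaev and Nordskova (2023). To our knowledge the remaining cases were settled by Lu and Yang (2026).

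All proofs are in Section~\ref{sec:proofs}. We borrow Gromov's vector field argument for even $d$. For odd $d$ we borrow the idea, which we attribute to Lu and Yang, of trivializing a bundle by a map of nonzero degree and extracting polynomials from the degree formula. Both arguments are given in full. A distribution without moments provides neither a convex body nor a centre, so further arguments are needed to obtain regularity and to show that location is linear. The passage to high dimensions uses a limit object of the kind introduced by Dovbysh and Sudakov (1982), and the two-copy method of Hoeffding (1952) on which D\"umbgen and Zerial also rely.

\section{The Diaconis--Freedman Effect up to Affine Maps}
\label{sec:main}

We write $A\nu$ for the image of a distribution $\nu$ under a map $A$, and $\varphi_\nu$ for its characteristic function. A distribution on $\R^d$ is \emph{full} if no affine hyperplane carries it. Two distributions have the same \emph{type}, in symbols $\nu\cong Q$, if $Q=A\nu$ for an invertible affine map $A$. With the bounded Lipschitz metric
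$$
D_{\rm BL}(\nu,Q):=\sup\Bigl\{\Bigl|\int f\,d(\nu-Q)\Bigr| : |f|\le1,\ \mathrm{Lip}(f)\le1\Bigr\}
$$
we put
$$
\Delta(\nu,Q):=\inf\bigl\{D_{\rm BL}(A\nu,Q): A\text{ invertible and affine}\bigr\}.
$$
This is an upper semicontinuous, hence measurable, function of $(\nu,Q)$.

A distribution on $\R^q$ is \emph{elliptical} with \emph{generator} $\psi:[0,\infty)\to\R$ if its characteristic function is
$$
a\mapsto\exp(ia^\top\mu)\,\psi(a^\top\Sigma a)
$$
for some $\mu\in\R^q$ and some positive semidefinite $\Sigma$. We denote it by $\EE(\mu,\Sigma,\psi)$. Distributions on $\R^q$ are compared at scale $s>0$ by means of
$$
K_s(P,P^*):=\iint\frac{(P-P^*)(dx)\,(P-P^*)(dy)}{1+\|x-y\|^2/s^2}\ \ge\ 0 .
$$
This is a squared maximum mean discrepancy (Gretton et al., 2012). Like (\ref{DF}), it involves only pairs of independent points.

From now on $P=P_k$, $k\ge1$, is a distribution on $\R^q$ with $q=q_k\ge d$, and limits refer to $k\to\infty$. The dimensions $q_k$ are arbitrary. The vectors $X,\tilde X$ are independent with distribution $P$. Independently, $\Gamma$ is uniformly distributed on the $q\times d$ matrices with orthonormal columns. The following condition says that $d$-dimensional subspaces do not approximate $P$ essentially better than points do.

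\medskip\noindent
\textbf{(N$_d$)} \ For any affine subspaces $F_k\subset\R^q$ of dimension at most $d$ and any $s_k>0$,
$$
\dist(X,F_k)/s_k\to_p0\quad\text{implies}\quad\|X-\tilde X\|/s_k\to_p0 .
$$
This condition is invariant under shifting, rotating and rescaling $P_k$. It passes to subsequences, because $s_k$ may be taken very large for the remaining indices.

\begin{Theorem}
\label{thm:main}
Let $d\ge2$ and suppose that (N$_d$) holds. Then the following assertions are equivalent.

\smallskip\noindent
\textbf{(S1)} \ There is a full distribution $Q$ on $\R^d$ such that
$$
\Delta(\Gamma^\top P,Q)\to_p0 .
$$
\textbf{(S2)} \ There are a nonconstant function $\psi$, not depending on $k$, and elliptical distributions $P^*=\EE(\mu_k,\Sigma_k,\psi)$ on $\R^q$ with $s_k^2:=\tr\Sigma_k>0$ such that
$$
K_{s_k}(P,P^*)\to0 .
$$
\textbf{(S3)} \ There are a spherically symmetric distribution $Q_o\ne\delta_0$ on $\R^d$ and, for large $k$, vectors $\mu_k$ and positive semidefinite matrices $\Sigma_k$ of rank at least $d$ such that
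$$
D_{\rm BL}\Bigl(\LL\bigl((\Gamma^\top\Sigma_k\Gamma)^{-1/2}\Gamma^\top(X-\mu_k)\,\big|\,\Gamma\bigr),\,Q_o\Bigr)\to_p0 .
$$
Given $Q$ in (S1), one can choose $Q_o\cong Q$, $\psi(\|t\|^2)=\varphi_{Q_o}(t)$, and the same $\mu_k,\Sigma_k$ in (S2) and (S3).

For $d=1$, under (N$_1$), the implications (S2) $\Rightarrow$ (S3) $\Rightarrow$ (S1) remain true, and (S1) implies (S2) if $Q$ has finite variance.
\end{Theorem}

Condition (S2) does not involve $d$. Thus scatter plots already decide the matter for projections of higher dimension.

\begin{Corollary}
\label{cor:main}
Suppose that (N$_d$) holds for every $d$. If (S1) holds for one $d\ge2$, then it holds for every $d\ge1$, and $Q$ has the type of a scale mixture of centred, spherical Gaussian distributions.
\end{Corollary}

\begin{Example}
Let $q\to\infty$ and suppose that (\ref{DF}) holds with $R\ne\delta_0$. Then (S2) holds with $\mu_k=0$, $\Sigma_k=I_q$ and $\psi(u)=\int e^{-uv/2}R(dv)$. Indeed, the three squared distances entering $K_{\sqrt q}(P,P^*)$, divided by $q$, all have the limit law $R\star R$. Also (N$_d$) holds for every $d$. For the Gram determinant of $d+1$ differences of sample points, each divided by $\sqrt q$, has a limit that is positive with positive probability.
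\end{Example}

\begin{Example}
Consider the factor model $X=\sqrt q\,Bf+e$ with $q\to\infty$. Here $B\in\R^{q\times r}$ has orthonormal columns, $r\ge1$ is fixed, $f$ is standard Gaussian, and $e$ is an independent vector of random signs. Condition (\ref{DF}) fails, since $X^\top\tilde X/q$ converges in law to $f^\top\tilde f$. But (N$_d$) holds as before, and so does (S2) with $P^*=\mathcal N(0,qBB^\top+I_q)$. The three squared distances, divided by $q$, now converge in law to $\|f-\tilde f\|^2+2$.
\end{Example}

\begin{Example}[The restrictions are needed]
If $P=Q\otimes\delta_0$ on $\R^d\times\R^{q-d}$, then (S1) holds for an arbitrary full $Q$, so (N$_d$) cannot be omitted. Next let $d=1$ and $q=2$, and let $X$ have independent, standard symmetric stable components of index $\alpha<2$. Then (N$_1$) and (S1) hold. But $\gamma^\top X$ has scale $(|\gamma_1|^\alpha+|\gamma_2|^\alpha)^{1/\alpha}$, whose square is not a limit of quadratic forms. Hence (S3) fails.
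\end{Example}

\begin{Remark}[Empirical distributions]
\label{rem:emp}
Let $\hat P$ be the empirical distribution of $n$ independent observations from $P$, independent of $\Gamma$. Under (N$_d$) and (S2), assertion (S3) also holds for $\hat P$ in place of $P$ as $\min(k,n)\to\infty$, with the same $\mu_k$, $\Sigma_k$ and $Q_o$. No relation between $n$ and $q$ is required.
\end{Remark}

\section{Rigidity and Stability}
\label{sec:rigid}

\paragraph{A single distribution.}
The full $d$-dimensional projections of an elliptical distribution all have the same type. Theorem~\ref{thm:main} rests on the converse.

\begin{Theorem}
\label{thm:exact}
Let $d\ge2$, and let $P$ be a distribution on $\R^q$ that is not carried by an affine subspace of dimension $d$. Suppose that $\gamma^\top P\cong Q$ for some distribution $Q$ and Lebesgue almost all $\gamma\in\R^{q\times d}$. Then $P$ and $Q$ are elliptical. The same is true for $d=1$ if $Q$ has finite variance.
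\end{Theorem}

\paragraph{Comparing two views.}
In practice no limit $Q$ is given, and one compares views with each other. Fix $\eta>0$ and a function $\omega$ with $\omega(r)\to0$ as $r\to\infty$. Let $\mathcal P(d,\eta,\omega)$ be the class of all distributions, on Euclidean spaces of any dimension, such that
$$
\Pr(\|X\|>r)\le\omega(r)\quad\text{and}\quad\Pr(\dist(X,F)\ge\eta)\ge\eta
$$
for all $r>0$ and all affine subspaces $F$ of dimension at most $d$. As $\|X\|$ is now of order one, we project with independent matrices $Z,\tilde Z\in\R^{q\times d}$ having independent standard Gaussian entries. Since $Z(Z^\top Z)^{-1/2}$ is distributed like $\Gamma$, this does not change the types that are seen.

\begin{Theorem}
\label{thm:stable}
Let $d\ge2$. For every $\eps>0$ there is $\delta=\delta(d,\eta,\omega,\eps)>0$ with the following property. If $P\in\mathcal P(d,\eta,\omega)$ and
$$
\Ex\,\Delta(Z^\top P,\tilde Z^\top P)\le\delta ,
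$$
then $K_1(P,P^*)\le\eps$ for some elliptical distribution $P^*$ on the same space.
\end{Theorem}

Within this class, a departure from ellipticity in the sense of $K_1$ thus shows up as a difference in shape between two random scatter plots, however large $q$ is. The proof is by compactness and gives no explicit value of $\delta$.

\section{Proofs}
\label{sec:proofs}

\subsection{Convergence of types}
\label{sec:types}

We use the convergence of types theorem (Billingsley, 1966). It states that if $\nu_j\to_w\nu$ and $A_j\nu_j\to_wQ$ with $\nu,Q$ full and $A_j$ affine, then $(A_j)$ is bounded, and each of its limit points $A$ is invertible with $A\nu=Q$.

For full $Q$ let $\TT(Q)$ be the set of distributions on $\R^d$ that are either not full or of the same type as $Q$.

\begin{Lemma}
\label{lem:types}
Let $Q$ be full.

\noindent
(a) There are $\alpha>0$ and a weak neighbourhood of $Q$ such that
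$$
\Pr\bigl(|u^\top(Y-\tilde Y)|>\alpha\bigr)>2\alpha
$$
for all unit vectors $u$, whenever $Y,\tilde Y$ are independent with a common law in that neighbourhood. In particular, the full distributions form an open set.

\noindent
(b) If $\nu_j\to_w\nu$ and $\Delta(\nu_j,Q)\to0$, then $\nu\in\TT(Q)$. The set $\TT(Q)$ is closed.
\end{Lemma}

\begin{proof}
If (a) failed, compactness of the sphere would give a unit vector $u$ with $u^\top(Y-\tilde Y)=0$ almost surely under $Q\otimes Q$, contradicting fullness. Part (b) follows from (a) and convergence of types.
\end{proof}

Two elementary facts will be used repeatedly.

\smallskip\noindent
\textbf{(U)} \ If $\xi$ is symmetric and nondegenerate, then the law of $m+c\xi$ determines $m\in\R$ and $c\ge0$. Hence, for a given nonconstant $\psi$, the distribution $\EE(\mu,\Sigma,\psi)$ determines $\mu$ and $\Sigma$. Likewise, two full spherically symmetric distributions of the same type differ only by a scale factor.

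\smallskip\noindent
\textbf{(C)} \ If $\varphi_{\nu_j}\to\varphi_\nu$ in $L^2$ of every ball, then $\nu_j\to_w\nu$. This follows by testing against Schwartz functions.

\subsection{Proof of Theorem~\ref{thm:exact}}

Passing to the affine hull of the support, we may assume that $P$ is full and $q>d$. Then $Q$ is full, and Lemma~\ref{lem:types}(b) shows that $\gamma^\top P\cong Q$ for every $\gamma$ of rank $d$.

Suppose first that $d=1$ and that $\xi\sim Q$ has mean zero and variance one. For each unit vector $a$, the standardization of $a^\top X$ is distributed like $\xi$ or like $-\xi$. The two corresponding sets of vectors $a$ are closed and nonempty, and they cover a connected sphere. So they meet, and $\xi$ is symmetric. Thus $P$ is elliptical, with $\mu$ and $\Sigma$ its mean and covariance.

Now let $d\ge2$. It suffices to show that $Q$ is elliptical. Indeed, we may then take $Q$ spherically symmetric with first coordinate $\xi$, so that $a^\top X=_d m(a)+c(a)\xi$ for all $a\in\R^q$. By (U), $m$ is linear and $c^2$ is a quadratic form on every $d$-dimensional subspace. Since $d\ge2$, $m$ is linear on $\R^q$, and $c^2$ is a quadratic form on $\R^q$ by the parallelogram law. Hence $P$ is elliptical.

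To prove that $Q$ is elliptical we replace $P$ by a marginal and assume $q=d+1$.

\paragraph{Step 1: A bundle over the sphere.}
Let $Y\sim Q$ and put
\begin{align*}
M&:=\{A\in\R^{(d+1)\times d}: A^\top X=_dY+b(A)\text{ for some }b(A)\in\R^d\},\\
G&:=\{T\in\R^{d\times d}: T^\top Q\text{ is a translate of }Q\}.
\end{align*}
All matrices in $M$ and $G$ have rank $d$. Both sets are closed. They are also bounded: if $A_j\in M$ and $\|A_j\|\to\infty$, then a limit point $A\ne0$ of $A_j/\|A_j\|$ satisfies $A^\top(X-\tilde X)=0$ almost surely, which is impossible. The same argument applies to $G$. Thus $G$ is a compact Lie group, and after a linear transformation of $Q$ it consists of orthogonal matrices.

Every hyperplane through the origin of $\R^{d+1}$ is the range of some $A\in M$, and $A$ is unique up to right multiplication by $G$. So $G$ acts freely on
$$
\tilde M:=\{(A,u)\in M\times\Sp^d:A^\top u=0\},
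$$
and the orbits are the fibres of the map $(A,u)\mapsto u$ onto the unit sphere $\Sp^d\subset\R^{d+1}$. A free action of a compact Lie group on a compact Hausdorff space defines a principal bundle (Gleason, 1950). Hence $\tilde M\to\Sp^d$ is a principal $G$-bundle.

\paragraph{Step 2: Even $d$.}
This is Gromov's argument. Choose continuous sections $A_+$ and $A_-$ over the two closed hemispheres. On the equator, $A_+(u)=A_-(u)T(u)$ with $T(u)\in G$. Suppose that the orbit $Gy$ of a unit vector $y$ is not all of $\Sp^{d-1}$. Then $u\mapsto T(u)y$ omits a point, so it extends to a continuous map $v$ from the lower hemisphere to $\Sp^{d-1}$. The fields $A_+(u)y$ and $A_-(u)v(u)$ combine to a nowhere vanishing tangent field on $\Sp^d$. This is impossible for even $d$, so $G$ is transitive on $\Sp^{d-1}$.

The affine maps preserving $Q$ form a compact group and therefore have a common fixed point. If we move this point to the origin, then $\varphi_Q$ is $G$-invariant. Hence $Q$ is spherically symmetric.

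In the remaining steps $d\ge3$ is odd.

\paragraph{Step 3: All one-dimensional projections have the same type.}
The homotopy groups of a compact Lie group in positive even degrees are finite (Serre, 1953). In the exact sequence
$$
\pi_d(\tilde M)\to\pi_d(\Sp^d)=\mathbb Z\to\pi_{d-1}(G)
$$
the first map is therefore nonzero. So there is a continuous map $w\mapsto(A(w),u(w))$ from $\Sp^d$ to $\tilde M$ such that $u(\cdot)$ has degree $\ell\ne0$. For $y\in\R^d\setminus\{0\}$ the map
$$
\theta_y(w):=A(w)y/\|A(w)y\|
$$
is everywhere orthogonal to $u(\cdot)$, and thus homotopic to it. It has degree $\ell$ and is surjective.

Taking for $y$ the first basis vector, we see that every $x^\top X$ with $x\ne0$ is distributed like an increasing affine function of $Y_1$. The slopes for $x$ and $-x$ agree, as one sees by symmetrization. Therefore $Y_1$ is a translate of a symmetric variable $\xi$, and we may write
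$$
x^\top X=_dm(x)+c(x)\xi,\qquad y^\top Y=_dm_0(y)+c_0(y)\xi .
$$
By (U) and convergence of types, these four functions are continuous and positively homogeneous of degree one. The functions $c,c_0$ are positive off the origin, and $m$ is odd. For $A\in M$,
\begin{equation}
\label{restrict}
c(Ay)=c_0(y),\qquad m(Ay)=m_0(y)+b(A)^\top y .
\end{equation}
Surjectivity of $\theta_y$ now gives the following transitivity property:
\begin{equation}
\label{trans}
\text{if }c(x)=c_0(y),\text{ then }x=Ay\text{ for some }A\in M .
\end{equation}

\paragraph{Step 4: Regularity.}
We show that $c$ and $m$ have locally Lipschitz gradients off the origin. The idea is that (\ref{trans}) carries a one-sided bound from a single point to all points.

Let $f$ be $c$ or $m$, and put $\delta_v^2f(x):=f(x+v)+f(x-v)-2f(x)$. Let $\kappa$ be the maximum of $f(x)/\|x\|$, attained at a point $x_+$ with $c(x_+)=1$. For all $v$,
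$$
\delta^2_vf(x_+)\le\kappa\bigl(\|x_++v\|+\|x_+-v\|-2\|x_+\|\bigr)\le|\kappa|\,\|v\|^2/\|x_+\| .
$$
Now take any $x$ with $c(x)=1$ and any $v$. Some $A\in M$ has both vectors in its range, say $x=Ay$ and $v=Av_0$. By (\ref{trans}), $x_+=A'y$ for some $A'\in M$. Second differences annihilate linear functions, so (\ref{restrict}) yields
$$
\delta_v^2f(x)=\delta^2_{A'v_0}f(x_+)\le C\|v\|^2 .
$$
Here $C$ does not depend on $x$ or $v$, because $M$ is a compact set of injective matrices. A minimizer of $f(x)/\|x\|$ gives the corresponding lower bound. By homogeneity,
$$
|\delta_v^2f(x)|\le C'\|v\|^2/\|x\|\qquad(x\ne0).
$$
Thus the mollifications of $f$ have locally uniformly bounded Hessians off the origin, which proves the claim.

\paragraph{Step 5: A differentiable family of embeddings.}
We claim that the compact set
$$
M_c:=\{A\in\R^{(d+1)\times d}:c(Ay)=c_0(y)\text{ for all }y\}\ \supset\ M
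$$
is a $C^1$ submanifold. Let $G_c$ be the compact group of linear maps preserving $c_0$. A matrix $L$ belongs to its Lie algebra if, and only if, $\nabla c_0(y)^\top Ly=0$ for all $y\ne0$. Let $\mathfrak p$ be a complement of this Lie algebra in $\R^{d\times d}$, of dimension $p$. Then there are $y_1,\ldots,y_p\ne0$ such that
\begin{equation}
\label{iso}
L\mapsto\bigl(\nabla c_0(y_i)^\top Ly_i\bigr)_{i=1}^p\quad\text{is a bijection from }\mathfrak p\text{ to }\R^p .
\end{equation}
Define $\Phi(B):=(c(By_i)-c_0(y_i))_{i=1}^p$. Its derivative at $A\in M_c$ in direction $AL$ is the vector in (\ref{iso}). Hence $\Phi^{-1}(0)$ is a $C^1$ submanifold near $A$, and it contains $M_c$.

Suppose that there are $B_j\in\Phi^{-1}(0)\setminus M_c$ with $B_j\to A$. Write $B_j=A_jT_j$ with $A_j\in M_c$ and $T_j$ invertible. Along a subsequence $A_j$ and $T_j$ converge, and the limit $T$ of $T_j$ lies in $G_c$. Replacing $A_j$ by $A_jT$, we may assume that $T_j\to I$. Then $T_j\in G_c\exp(L_j)$ with $L_j\in\mathfrak p$ and $L_j\to0$, so that $c(B_jy)=c_0(\exp(L_j)y)$ for all $y$. By (\ref{iso}), the map $L\mapsto(c_0(\exp(L)y_i))_{i=1}^p$ is injective near $0\in\mathfrak p$. Since $\Phi(B_j)=0$, we get $L_j=0$ and hence $B_j\in M_c$ for large $j$. This contradiction proves the claim.

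Continuous maps between compact $C^1$ manifolds are uniform limits of $C^1$ maps (Hirsch, 1976, Chapter~2). We may therefore replace $A(\cdot)$ from Step~3 by a $C^1$ map into $M_c$ for which all $\theta_y$ still have degree $\ell$.

\paragraph{Step 6: The scale is Euclidean.}
This is the degree argument mentioned in the introduction. For $j=0,1$ put
$$
p_j(y):=\int_{\Sp^d}\|A(w)y\|^{2j}\det\bigl(A(w)y,\partial_1A(w)y,\ldots,\partial_dA(w)y\bigr)\,dw ,
$$
where $\partial_1,\ldots,\partial_d$ refer to a positively oriented orthonormal basis of the tangent space at $w$. Clearly $p_j$ is a polynomial in $y$. On the other hand, $A(w)y=r(w)\theta_y(w)$ with $r=c_0(y)/c(\theta_y)$, and the determinant equals $r^{d+1}$ times the Jacobian of $\theta_y$. The change of variables formula for a map of degree $\ell$ gives
$$
p_j(y)=\ell\,c_0(y)^{d+1+2j}\int_{\Sp^d}c(\theta)^{-(d+1+2j)}\,d\theta .
$$
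With $n:=(d+1)/2$, it follows that $f_0:=c_0^{2n}$ and $f_1:=c_0^{2n+2}$ are polynomials. As $f_1^n=f_0^{n+1}$, unique factorization shows that $f_0$ divides $f_1$. So $c_0^2=f_1/f_0$ is a quadratic form. By (\ref{restrict}) and the parallelogram law, $c^2$ is one too.

After linear transformations of $P$ and $Q$, both $c$ and $c_0$ are the Euclidean norm, and $M$ consists of isometries.

\paragraph{Step 7: The location is linear.}
By Step~4, $\nabla m$ is differentiable almost everywhere. The set of such points is invariant under multiplication by nonzero scalars. Let $x,x'$ be unit vectors in this set. By homogeneity the Hessian $\nabla^2m(x)$ annihilates $x$. Let $\lambda_1\ge\cdots\ge\lambda_d$ be its eigenvalues on $x^\perp$, and define $\lambda_j'$ in the same way for $x'$.

Let $F'$ be any $(d-1)$-dimensional subspace of $x'^\perp$. Choose $A'\in M$ with range $\R x'+F'$, and write $x'=A'y$. By (\ref{trans}) there is $A\in M$ with $x=Ay$. Comparing second differences as in Step~4, we see that the compression of $\nabla^2m(x')$ to $F'$ is orthogonally equivalent to the compression of $\nabla^2m(x)$ to $A(y^\perp)\subset x^\perp$.

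Let $F'$ be spanned by the first $d-1$ eigenvectors, and then by the last $d-1$. Cauchy's interlacing theorem gives
$$
\lambda_j'\le\lambda_j\quad(j<d)\qquad\text{and}\qquad\lambda_j'\ge\lambda_j\quad(j>1).
$$
Interchanging $x$ and $x'$ shows that $\lambda_j=\lambda_j'$ for all $j$. Now take $x'=-x$. Since $m$ is odd, the trace of $\nabla^2m(x)$ equals its own negative and so vanishes.

As $\nabla m$ is locally Lipschitz, $m$ is harmonic off the origin by Weyl's lemma. It is continuous, so the singularity is removable. A smooth function that is homogeneous of degree one is linear. Thus $P$ is elliptical, and so is $Q$. \qed

\subsection{Limits of random projections}
\label{sec:limits}

We regard $\R^q$ as a subspace of $\ell_2$, and write $x_{\le n}$ and $x_{>n}$ for the parts of $x$ up to and after coordinate $n$. Let $Z$ be an array of independent standard Gaussian variables with $d$ columns and infinitely many rows, independent of everything else. Its first column is denoted by $g$. In (S1) we may replace $\Gamma$ by $Z$.

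The first lemma shows that (S1) singles out a deterministic scale.

\begin{Lemma}
\label{lem:scale}
Under (S1) there are $b_k\in\R^q$, $s_k>0$ and $\alpha>0$ such that $\|X-b_k\|=O_p(s_k)$ and $\Pr(\|X-\tilde X\|\ge s_k)\ge\alpha$ for large $k$.
\end{Lemma}

\begin{proof}
Choosing from a countable dense set, we find invertible affine maps $A$, depending measurably on $Z$, with $D_{\rm BL}(AZ^\top P,Q)\to_p0$. Then $Y:=AZ^\top X$ and $\tilde Y:=AZ^\top\tilde X$ are $O_p(1)$. Moreover,
\begin{equation}
\label{twoforms}
g^\top(X-\tilde X)=\sigma\,u^\top(Y-\tilde Y)=\|X-\tilde X\|\,\zeta ,
\end{equation}
where $\sigma>0$ and the unit vector $u$ are functions of $Z$, and $\zeta$ is standard Gaussian.

Take $\alpha$ from Lemma~\ref{lem:types}(a), and choose $s_k\ge0$ with
$$
\Pr(\|X-\tilde X\|>s_k)\le\alpha\le\Pr(\|X-\tilde X\|\ge s_k).
$$
With probability tending to one,
$$
2\alpha<\Pr\bigl(|g^\top(X-\tilde X)|>\alpha\sigma\,\big|\,Z\bigr)\le\alpha+\Pr\bigl(s_k|\zeta|>\alpha\sigma\,\big|\,Z\bigr).
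$$
So $s_k>0$ for large $k$. If in addition $\alpha\sigma\ge rs_k$, then $\Pr(|\zeta|>r\,|\,Z)>\alpha$, an event of probability at most $\Pr(|\zeta|>r)/\alpha$. Therefore $\sigma=O_p(s_k)$, and (\ref{twoforms}) gives $\|X-\tilde X\|=O_p(s_k)$.

By Fubini's theorem there are a constant $r_0$ and points $b_k$ such that $\Pr(\|X-b_k\|\le r_0s_k)\ge1/2$. Then
$$
\Pr\bigl(\|X-b_k\|>(r_0+r)s_k\bigr)\le2\,\Pr(\|X-\tilde X\|>rs_k),
$$
which completes the proof.
\end{proof}

Let $H\in\ell_2$ and $V\ge0$ be random. Let $W_1,W_2,\ldots$ be independent standard Gaussian variables, independent of $(H,V)$, and put $W:=(W_1,\ldots,W_d)^\top$. For an array $z$ with $d$ columns define
$$
\Lambda(z):=\LL\bigl(z^\top H+\sqrt V\,W\bigr).
$$
This makes sense if $z$ has finitely many nonzero rows, and also for almost every realization of $Z$, since the series $Z^\top H$ converges almost surely. Further let $P^*=P_k^*$ be the distribution of
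$$
X^*:=\begin{cases}
(H_1,\ldots,H_q)&\text{if }V=0\text{ a.s.},\\[0.5ex]
\bigl(H_1,\ldots,H_n,\sqrt{V/(q-n)}\,(W_1,\ldots,W_{q-n})\bigr)&\text{otherwise},
\end{cases}
$$
where $n=\lfloor q/2\rfloor$. A tilde always marks an independent copy.

\begin{Lemma}
\label{lem:limit}
Suppose that $\|X\|=O_p(1)$. After rotating each $P_k$ and passing to a subsequence, there is a pair $(H,V)$ with the following properties.

\noindent
(a) $(\|X\|^2,X_1,X_2,\ldots)$ converges in law to $(\|H\|^2+V,H_1,H_2,\ldots)$ in the product topology.

\noindent
(b) The variables $\|X-\tilde X\|^2$, $\|X-\tilde X^*\|^2$ and $\|X^*-\tilde X^*\|^2$ converge in law to
$$
\rho:=\|H-\tilde H\|^2+V+\tilde V .
$$
In particular, $K_{s_k}(P,P^*)\to0$ whenever $\liminf s_k>0$.

\noindent
(c) $Z^\top P\to_w\Lambda(Z)$ almost surely.

\noindent
(d) If $z$ has finitely many nonzero rows, then $\Lambda(Z)$ lies in any given neighbourhood of $\Lambda(z)$ with positive probability.
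\end{Lemma}

\begin{proof}
Rotate $P$ so that $\Ex\bigl(XX^\top/(1+\|X\|^2)\bigr)$ is diagonal with decreasing entries. Its trace is at most one, so
\begin{equation}
\label{tail}
\Ex\,\frac{(X_{>n}^\top x)^2}{1+\|X\|^2}\le\frac{\|x\|^2}{n}\qquad(x\in\ell_2,\ n\ge1).
\end{equation}
Pass to a subsequence along which $q$ is constant or tends to infinity, and along which $(\|X\|^2,X_1,X_2,\ldots)$ converges in law to some $(S,H_1,H_2,\ldots)$. Then $V:=S-\|H\|^2\ge0$, which gives (a). If $q$ is constant, then $V=0$ and $H\in\R^q$.

By the law of large numbers, $\|X^*\|^2\to_pS$ and $X^{*\top}\tilde X^*\to_pH^\top\tilde H$, while $X_j^*\to H_j$ for each $j$. Hence $\|X^*-\tilde X^*\|^2\to_p\rho$.

Now let $U$ be one of $\tilde X$, $\tilde X^*$ and $\tilde H$. It is independent of $X$, and $\|U\|=O_p(1)$. By (\ref{tail}), $X_{>n}^\top U\to_p0$ as $n\to\infty$, uniformly in $k$. Therefore $X^\top U$ converges in law to $H^\top\tilde H$, jointly with the norms. This proves the first part of (b). It also shows that $\|X-\tilde H\|^2+\tilde V$ converges in law to $\rho$. The second part of (b) holds because the functions $r\mapsto(1+r/s_k^2)^{-1}$ are uniformly bounded and uniformly Lipschitz on $[0,\infty)$.

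For $t\in\R^d$ and $\tau:=\|t\|^2/2$, integration over $Z$ gives
$$
\Ex\bigl|\varphi_{Z^\top P}(t)-\varphi_{\Lambda(Z)}(t)\bigr|^2
=\Ex e^{-\tau\|X-\tilde X\|^2}-2\,\Ex e^{-\tau(\|X-\tilde H\|^2+\tilde V)}+\Ex e^{-\tau\rho}\ \to\ 0 .
$$
Integrate over $t$ with a Gaussian weight and pass to an almost surely convergent subsequence. Then (c) follows from (C).

For (d), let $n$ be so large that $z_{>n}=0$. Then $D_{\rm BL}(\Lambda(Z),\Lambda(z))$ is at most
$$
\Ex\bigl(2\wedge\|(Z-z)^\top H_{\le n}\|\,\big|\,Z\bigr)+\Ex\bigl(2\wedge\|Z^\top H_{>n}\|\,\big|\,Z\bigr).
$$
The mean of the second term tends to zero as $n\to\infty$, so for large $n$ that term is below a given $\eps>0$ with positive probability. The first term is a continuous function of $Z_{\le n}$ that vanishes at $z_{\le n}$, so it too is below $\eps$ with positive probability. The two terms are independent.
\end{proof}

\begin{Lemma}
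\label{lem:core}
In the situation of Lemma~\ref{lem:limit}, suppose that (N$_d$) holds and $\Pr(\rho>0)>0$.

\noindent
(a) $\Lambda(Z)$ is full with positive probability.

\noindent
(b) Suppose that (S1) holds as well, where $d\ge2$ or $Q$ has finite variance. Then $Q$ has the type of a spherically symmetric distribution. If $\psi(\|t\|^2)$ is the characteristic function of such a distribution, then every $P_k^*$ is elliptical with generator $\psi$.
\end{Lemma}

\begin{proof}
Let $L_n$ be the distribution of $(H_{\le n},\sqrt V\,W)$ on $\R^{n+d}$, and let $r_n$ be the dimension of the affine hull of its support. We claim that one of the following holds:
\begin{itemize}
\item[(i)] $H$ is constant and $\Pr(V>0)>0$, so that $r_n=d$;
\item[(ii)] $r_n>d$ for large $n$.
\end{itemize}
If $\Pr(V>0)>0$, then $r_n$ is $d$ plus the affine dimension of $H_{\le n}$, and the claim is clear. Let $V=0$, and suppose that each $H_{\le n}$ lies almost surely in an affine subspace $F^{(n)}\subset\R^n$ of dimension at most $d$. By Lemma~\ref{lem:limit}(a),
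$$
\dist(X,F^{(n)})^2=\dist(X_{\le n},F^{(n)})^2+\|X\|^2-\|X_{\le n}\|^2
$$
converges in law to $\|H_{>n}\|^2$. Hence $\dist(X,F^{(n_k)})\to_p0$ if $n_k\to\infty$ slowly enough. Projecting $F^{(n_k)}$ onto $\R^q$ does not increase this distance. So (N$_d$) gives $\|X-\tilde X\|\to_p0$, contrary to $\Pr(\rho>0)>0$. The claim follows.

Let $n$ be large. For almost every $\gamma\in\R^{(n+d)\times d}$, the distribution $\gamma^\top L_n$ is full and the last $d$ rows of $\gamma$ form an invertible matrix. For such $\gamma$ we have $\gamma^\top L_n\cong\Lambda(z)$ for some $z$ with $z_{>n}=0$. Part (a) now follows from Lemma~\ref{lem:limit}(d) and Lemma~\ref{lem:types}(a).

Under (S1), $\Delta(Z^\top P,Q)\to0$ almost surely along a subsequence. By Lemma~\ref{lem:limit}(c) and Lemma~\ref{lem:types}(b), $\Lambda(Z)\in\TT(Q)$ almost surely. This set is closed, so by Lemma~\ref{lem:limit}(d) it contains $\Lambda(z)$ for every $z$ with finitely many nonzero rows. Consequently
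$$
\gamma^\top L_n\cong Q\quad\text{for almost all }\gamma .
$$
In case (ii), Theorem~\ref{thm:exact} shows that $L_n$ is elliptical, and in case (i) this is obvious. Thus $Q$ is elliptical, and by (U) the generator of $L_n$ may be taken to be $\psi$. Taking marginals, we get this for all $n$.

The distribution $L_n$ is invariant under orthogonal transformations of its last $d$ coordinates. By (U), so are its location vector and its scatter matrix. Hence
$$
\Ex\exp\bigl(ia^\top H_{\le n}-uV/2\bigr)=\exp(ia^\top\mu)\,\psi(a^\top\Sigma a+\kappa u)\qquad(a\in\R^n,\ u\ge0)
$$
with suitable $\mu$, $\Sigma$ and $\kappa\ge0$. Put $u=0$ in the first case of the definition of $X^*$, and $u=\|t\|^2/(q-n)$ with $t\in\R^{q-n}$ in the second. In both cases the left side is the characteristic function of $X^*$, which proves (b).
\end{proof}

\subsection{Proofs for Section~\ref{sec:main}}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
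That (S3) implies (S1) is clear, because $Q_o$ is full.

\smallskip
\emph{(S1) implies (S2).} By Lemma~\ref{lem:scale} we may shift and rescale so that $\|X\|=O_p(1)$ and $\Pr(\|X-\tilde X\|\ge1)\ge\alpha$ for large $k$. Every subsequence then has a further subsequence to which Lemmas~\ref{lem:limit} and \ref{lem:core} apply. In particular, $Q\cong Q_o$ for a spherically symmetric $Q_o$. We fix $Q_o$ and its generator $\psi$.

Let $\eps_k$ be the infimum of $K_s(P,\EE(\mu,\Sigma,\psi))$ over all elliptical distributions on $\R^q$ with generator $\psi$ and $\Sigma\ne0$, where $s^2=\tr\Sigma$. This number is unchanged by shifting, rotating and rescaling $P$. It suffices to show that $\eps_k\to0$ along each of the further subsequences just mentioned.

There Lemma~\ref{lem:core} gives $P_k^*=\EE(\mu_k,\Sigma_k,\psi)$. If $\tr\Sigma_k\to0$ along a subsequence, then along it
$$
\Ex\exp(-\|X^*-\tilde X^*\|^2/2)=\Ex\,\psi(g^\top\Sigma_kg)^2\to1 ,
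$$
which contradicts Lemma~\ref{lem:limit}(b) and $\Pr(\rho>0)>0$. So $\liminf\tr\Sigma_k>0$, and Lemma~\ref{lem:limit}(b) yields $\eps_k\to0$.

\smallskip
\emph{(S2) implies (S3).} We may assume that $\mu_k=0$ and that $\Sigma=\Sigma_k$ is diagonal with entries $\lambda_1\ge\lambda_2\ge\cdots$ of sum one. For $\tau>0$ put
$$
J(\tau):=\iint e^{-\tau\|x-y\|^2}(P-P^*)(dx)\,(P-P^*)(dy)
=\Ex\bigl|(\varphi_P-\varphi_{P^*})(\sqrt{2\tau}\,g)\bigr|^2 .
$$
Then $J\ge0$, $|J'(\tau)|\le4/\tau$ and $\int_0^\infty e^{-\tau}J(\tau)\,d\tau=K_1(P,P^*)\to0$. Hence $J(\tau)\to0$ for every $\tau>0$. With $C:=Z^\top\Sigma Z$ this means that
\begin{equation}
\label{cf}
\Ex\bigl|\varphi_P(Zt)-\psi(t^\top Ct)\bigr|^2\to0\qquad(t\in\R^d).
\end{equation}

Next we show that
\begin{equation}
\label{eigen}
\liminf_{k\to\infty}\ \sum_{j>d}\lambda_j>0 .
\end{equation}
Otherwise $\lambda_1,\ldots,\lambda_d$ converge along a subsequence to numbers $\bar\lambda_1,\ldots,\bar\lambda_d$ of sum one. By (\ref{cf}), $\varphi_P(g)$ then converges in $L^2$ to
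$$
\chi:=\psi\Bigl(\sum_{j\le d}\bar\lambda_jg_j^2\Bigr).
$$
So does $\Ex(\varphi_P(g)\,|\,g_{\le d})$, whose modulus is at most $\Ex\exp(-\|X_{>d}\|^2/2)$. The essential supremum of $\chi$ is $\psi(0)=1$, and therefore $\|X_{>d}\|\to_p0$. On the other hand, $\psi$ is real, continuous and nonconstant, so
$$
\Ex\exp(-\|X-\tilde X\|^2/2)=\Ex|\varphi_P(g)|^2\to\Ex\chi^2<1 .
$$
This contradicts (N$_d$) and proves (\ref{eigen}).

Since $\Ex C=I_d$, we have $C=O_p(1)$. We also have $C^{-1}=O_p(1)$. Indeed, $1/(C^{-1})_{11}$ is the squared distance of $\Sigma^{1/2}g$ from the span of the other columns of $\Sigma^{1/2}Z$. Given those columns, it equals $g^\top Bg$ with $B$ positive semidefinite and $\tr B\ge\sum_{j\ge d}\lambda_j$. Furthermore,
$$
\Pr(g^\top Bg\le\eps\tr B)\le e\,\Ex\exp\Bigl(-\frac{g^\top Bg}{\eps\tr B}\Bigr)\le e\,(1+2/\eps)^{-1/2}.
$$
The other diagonal entries of $C^{-1}$ are treated in the same way.

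By (\ref{cf}), the integral of $|\varphi_P(Zt)-\psi(t^\top Ct)|^2$ over any fixed ball tends to zero in probability. The bounds on $C$ and $C^{-1}$ allow the substitution $t=C^{-1/2}v$, which gives
$$
\int_{\|v\|\le r}\bigl|\varphi_P(ZC^{-1/2}v)-\psi(\|v\|^2)\bigr|^2\,dv\to_p0\qquad(r>0).
$$
By (\ref{eigen}), $\Sigma$ has rank greater than $d$ for large $k$. So $\psi(\|v\|^2)$ is the characteristic function of a spherically symmetric distribution $Q_o\ne\delta_0$ on $\R^d$. Applying (C) along subsequences, we obtain
$$
D_{\rm BL}(C^{-1/2}Z^\top P,Q_o)\to_p0 .
$$
Finally restrict $Z$ to its first $q$ rows and take $\Gamma=Z(Z^\top Z)^{-1/2}$. Then $(\Gamma^\top\Sigma\Gamma)^{-1/2}\Gamma^\top$ and $C^{-1/2}Z^\top$ differ by an orthogonal factor on the left, which changes neither $Q_o$ nor $D_{\rm BL}$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:main}]
By Theorem~\ref{thm:main}, (S2) holds, and therefore (S1) holds for every $d$. By (\ref{eigen}) the rank of $\Sigma_k$ tends to infinity. So $\psi(\|\cdot\|^2)$ is a characteristic function in every dimension. By the theorem of Schoenberg (1938), $\psi(u)=\int e^{-uv/2}R(dv)$ for some distribution $R$ on $[0,\infty)$.
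\end{proof}

\begin{proof}[\bf Proof of Remark~\ref{rem:emp}]
Since $\Ex|\varphi_{\hat P}(Zt)-\varphi_P(Zt)|^2\le1/n$, relation (\ref{cf}) holds for $\hat P$ as well. The bounds on $C$ and $C^{-1}$ involve only $\Sigma$, so the rest of the argument is unchanged.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stable}}

Suppose that the assertion fails for some $\eps>0$. Then there are $P=P_k\in\mathcal P(d,\eta,\omega)$ with $\Ex\,\Delta(Z^\top P,\tilde Z^\top P)\to0$ such that $K_1(P,P^*)>\eps$ for all elliptical $P^*$.

We have $\|X\|=O_p(1)$ and $\Pr(\|X-\tilde X\|\ge\eta)\ge\eta$. Condition (N$_d$) holds, because $\dist(X,F_k)/s_k\to_p0$ forces $s_k\to\infty$. So Lemma~\ref{lem:limit} and Lemma~\ref{lem:core}(a) apply. Along a subsequence, almost surely,
$$
\tilde Z^\top P\to_w\Lambda(\tilde Z)\quad\text{and}\quad\Ex\bigl(\Delta(Z^\top P,\tilde Z^\top P)\,\big|\,\tilde Z\bigr)\to0 .
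$$
Fix a realization $\tilde z$ with these two properties for which $Q:=\Lambda(\tilde z)$ is full. Then
$$
\Delta(Z^\top P,Q)\le\Delta(Z^\top P,\tilde z^\top P)+D_{\rm BL}(\tilde z^\top P,Q)\to_p0 ,
$$
which is (S1). By Lemma~\ref{lem:core}(b), the distributions $P_k^*$ of Section~\ref{sec:limits} are elliptical. By Lemma~\ref{lem:limit}(b), $K_1(P_k,P_k^*)\to0$. This is a contradiction. \qed

\begin{thebibliography}{99}
\small

\bibitem{AMU} Auerbach, H., Mazur, S. and Ulam, S. (1935). Sur une propri\'et\'e caract\'eristique de l'ellipso\"{\i}de. \emph{Monatsh. Math. Phys.} \textbf{42}, 45--48.

\bibitem{Bi} Billingsley, P. (1966). Convergence of types in $k$-space. \emph{Z. Wahrsch. verw. Gebiete} \textbf{5}, 175--179.

\bibitem{Bor} Bor, G., Hern\'andez Lamoneda, L., Jim\'enez-Desantiago, V. and Montejano, L. (2021). On the isometric conjecture of Banach. \emph{Geom. Topol.} \textbf{25}, 2621--2642.

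\bibitem{DHV} Dasgupta, S., Hsu, D. and Verma, N. (2006). A concentration theorem for projections. \emph{Proc. UAI}; arXiv:1206.6813.

\bibitem{DFr} Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical projection pursuit. \emph{Ann. Statist.} \textbf{12}, 793--815.

\bibitem{DS} Dovbysh, L. N. and Sudakov, V. N. (1982). Gram--de Finetti matrices. \emph{Zap. Nauchn. Sem. LOMI} \textbf{119}, 77--86.

\bibitem{DZ} D\"umbgen, L. and Zerial, P. (2011). On low-dimensional projections of high-dimensional distributions. arXiv:1107.0417.

\bibitem{Ea} Eaton, M. L. (1981). On the projections of isotropic distributions. \emph{Ann. Statist.} \textbf{9}, 391--400.

\bibitem{Gl} Gleason, A. M. (1950). Spaces with a compact Lie group of transformations. \emph{Proc. Amer. Math. Soc.} \textbf{1}, 35--43.

\bibitem{Gre} Gretton, A., Borgwardt, K. M., Rasch, M. J., Sch\"olkopf, B. and Smola, A. (2012). A kernel two-sample test. \emph{J. Mach. Learn. Res.} \textbf{13}, 723--773.

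\bibitem{Gro} Gromov, M. L. (1967). On a geometric hypothesis of Banach. \emph{Izv. Akad. Nauk SSSR Ser. Mat.} \textbf{31}, 1105--1114.

\bibitem{Hi} Hirsch, M. W. (1976). \emph{Differential Topology}. Springer, New York.

\bibitem{Ho} Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. \emph{Ann. Math. Statist.} \textbf{23}, 169--192.

\bibitem{Hu} Huber, P. J. (1985). Projection pursuit. \emph{Ann. Statist.} \textbf{13}, 435--475.

\bibitem{IMN} Ivanov, S., Mamaev, D. and Nordskova, A. (2023). Banach's isometric subspace problem in dimension four. \emph{Invent. Math.} \textbf{233}, 1393--1425.

\bibitem{Kl} Klartag, B. (2010). On nearly radial marginals of high-dimensional probability measures. \emph{J. Eur. Math. Soc.} \textbf{12}, 723--754.

\bibitem{Ko} Koldobsky, A. (2009). Positive definite functions and multidimensional versions of random variables. arXiv:0903.1433.

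\bibitem{LY} Lu, X. and Yang, K. (2026). A solution to Banach's isometric conjecture. Preprint. (Cited from memory for attribution; no result of it is assumed here.)

\bibitem{Me} Meckes, E. (2011). Projections of probability distributions: A measure-theoretic Dvoretzky theorem. arXiv:1102.3438.

\bibitem{Re} Reeves, G. (2016). Conditional central limit theorems for Gaussian projections. arXiv:1612.09252.

\bibitem{Sch} Schoenberg, I. J. (1938). Metric spaces and completely monotone functions. \emph{Ann. of Math.} \textbf{39}, 811--841.

\bibitem{Se} Serre, J.-P. (1953). Groupes d'homotopie et classes de groupes ab\'eliens. \emph{Ann. of Math.} \textbf{58}, 258--294.

\bibitem{WT} Wee, T. L. H. and Tatikonda, S. (2023). Random projections beyond zero overlap. arXiv:2312.01248.

\end{thebibliography}

\end{document}
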